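# Sorting a vanishing fraction of the degrees removes the information-theoretic detectability threshold at large mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radicchi observed that two communities become harder to detect spectrally when their Poisson internal and external degree sequences are sorted in the same order, and easier when they are sorted in opposite orders. We determine how small a permutation of the sequences can change what is detectable with unlimited computing time. The network size tends to infinity first and the mean degree $\Sigma$ second, and the mean internal and external degrees differ by $\mu\sqrt\Sigma$. We compute the entropy of the partition given the graph for every pairing of the degrees that looks independent on the scale $\sqrt\Sigma$, also conditionally on the total degree. For $\mu\le1$, the communities jump from undetectable to almost perfectly recoverable when the fraction of entries sorted in the same order crosses $(2\ln2-\mu^2/2)/\ln\Sigma$. No other permutation achieves a smaller constant. Sorting a vanishing fraction in opposite orders has no effect.

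---

A network with two planted groups need not reveal them. Let $\Sigma$ and $\Delta$ be the sum and the difference of the mean internal and external degrees. When the two degrees of a node are independent Poisson variables, the groups can be detected exactly when $\Delta>\sqrt\Sigma$ [1–4]. For large $\Sigma$, Deshpande, Abbe and Montanari computed how much information the graph carries about them [5]. Radicchi noticed that this neutral pairing of the two degree sequences is only one among many [6]. By permuting their entries he changed their correlation, and found that spectral clustering does worse when fewer nodes are misplaced, that is, when fewer have more external than internal connections. The extreme case in which all nodes have the same two degrees has also been studied. There, Brito *et al.* proved that at large degree the planted partition is the only one with these degrees, so exhaustive search finds it [7]; see also [8, 9].

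Here we ask how far Radicchi's device of permuting entries can be pushed: what is the smallest permutation that changes what can be inferred? We solve a class of ensembles in which the correlation coefficient and the fraction of misplaced nodes tend to their neutral values. Within this class the threshold takes every value between $0$ and $\sqrt\Sigma$, and it is determined by one relative entropy. The formula gives matching lower bounds and constructions for two measures of the size of a permutation. The mechanism is that the fine structure of the degree list acts as a hash of the partition, as in Slepian–Wolf coding [10]. Related jumps occur in locked constraint satisfaction problems [11] and sparse regression [12].

&nbsp;

We use the ensemble of [6], without conditioning on connectedness. There are $n=2N$ nodes in two groups of size $N$. Both groups carry the same list of pairs $(k_i,l_i)$, $i\le N$, of internal and external degrees, with $\sum_i k_i$ even. The internal half-edges of each group are matched uniformly. The external half-edges of one group are matched uniformly to those of the other. Loops and multiple edges are allowed.

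The nodes are numbered at random, and $\sigma\in\{\pm1\}^n$ records their groups. The observer receives the graph $G$ and the list, but is not told which node has which pair. The overlap of two partitions is $R(\sigma,\tau)=|\sigma\cdot\tau|/n$.

As $N\to\infty$, the empirical law of the list is assumed to converge, with its second moments, to a law $P$ whose marginals are Poisson with means $a$ and $b$. We set
$$a+b=\Sigma,\qquad a-b=\Delta=\mu\sqrt\Sigma,$$
with $\mu\ge0$ fixed. The list is *neutral* if $P$ is the product law $P_0$. Any permutation of the external degrees of a neutral list satisfies our assumption along subsequences, and statements about arbitrary permutations refer to every such subsequence.

All limits are taken with $N\to\infty$ first and $\Sigma\to\infty$ second, and $o(1)$ refers to this double limit. "With high probability" (whp) means with probability tending to one as $N\to\infty$, for each large fixed $\Sigma$. The groups are

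- *undetectable* if $\mathbb E R(\sigma,\hat\sigma)\to0$ for every estimator $\hat\sigma$;
- *detectable* if this expectation stays bounded away from zero for some estimator;
- *recoverable* if it tends to one for some estimator.

Let $(k,l)$ have law $P$, and put
$$d=k+l,\qquad X=\frac{k-l-\Delta}{\sqrt\Sigma},\qquad Y=\frac{d-\Sigma}{\sqrt\Sigma}.$$
We consider families of laws $P$ with the following two properties as $\Sigma\to\infty$.

**(N1)** $(X,Y)$ converges in law to a pair of independent standard normal variables.

**(N2)** The conditional law of $X$ given $d$ converges weakly, in probability, to the standard normal law.

The Poisson marginals bound all moments of $X$ and $Y$. Thus (N1) gives the correlation coefficient of $k$ and $l$, and the fraction of misplaced nodes, the same limits as under $P_0$. Property (N2) says that the visible degree of a node does not reveal how well the node is placed.

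Write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, $h$ for the binary entropy, and $P_d$ for the law of $d$. The quantity that governs detection is
$$\kappa_\Sigma=\mathbb E_P\ln\frac{P(k\mid d)}{P_0(k\mid d)}=I(k;l)-D\big(P_d\,\|\,\mathrm{Poisson}(\Sigma)\big)\ \ge 0. \tag{1}$$
The second equality is the chain rule. Under (N1), $\kappa_\Sigma$ is an entropy deficit:
$$\kappa_\Sigma=\tfrac12\ln(\pi e\Sigma/2)-H(k\mid d)+o(1). \tag{2}$$
Indeed, $P_0(\cdot\mid d)$ is binomial with parameters $d$ and $a/\Sigma$. By Stirling's formula, $-\ln P_0(k\mid d)-\frac12\ln(\pi\Sigma/2)$ equals $X^2/2+o(1)$ for bounded $(X,Y)$, and is $O(1+X^2+Y^2)$ whenever $d\ge\Sigma/2$. On the event $d<\Sigma/2$, whose probability is exponentially small in $\Sigma$, it is $O(\Sigma)$. Its mean therefore tends to $1/2$.

To describe the neutral model, let $g$ be standard normal. For $\mu>0$ and $m\in[0,1]$ put
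$$\Psi(m)=\mathbb E\ln2\cosh(\mu^2m+\mu\sqrt m\,g)+\frac{\mu^2}{4}(1-m)^2-\frac{\mu^2m^2}{2}.$$
Its derivative is $\frac{\mu^2}{2}[\mathbb E\tanh(\mu^2m+\mu\sqrt m\,g)-m]$. The map $r\mapsto\mathbb E\tanh(r+\sqrt r\,g)$ is strictly concave with slope one at zero [5]. Hence $\Psi$ has a unique maximizer $q=q(\mu)<1$, which is positive exactly when $\mu>1$. For $\mu=0$ we set instead $\Psi(m)=h((1+m)/2)$ and $q=0$. Define
$$s(\mu)=\Psi(q)-\mu^2/2. \tag{3}$$
This is the entropy per node of the partition given the graph in the ordinary block model [5]. It lies in $(0,\ln2]$, and equals $\ln2-\mu^2/4$ for $\mu\le1$.

Call $\tau$ *compatible* with $G$ if each of its two sides has $N$ nodes and displays the prescribed list of internal and external degrees.

**Theorem 1.** *Assume (N1), (N2) and $\kappa_\Sigma\to\kappa\in[0,\infty]$. Then*
$$\frac1nH(\sigma\mid G)\to\max\{s(\mu)-\kappa,\,0\}. \tag{4}$$

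*(i) If $\kappa<s(\mu)$, a sample $\tau$ from the posterior satisfies $R(\sigma,\tau)\to q(\mu)$ in probability, as in the neutral model. If also $\mu\le1$, the groups are undetectable.*

*(ii) If $\kappa>s(\mu)$, the smallest overlap of a compatible partition with $\sigma$ tends to one in probability. The groups are thus recoverable.*

*Consequently, the groups are undetectable below, and detectable above,*
$$\Delta_c=\sqrt\Sigma\,\min\Big\{1,\ 2\sqrt{\max\{\ln2-\kappa,0\}}\Big\}. \tag{5}$$

&nbsp;

*Counting compatible partitions.* Condition on the total degrees of the nodes, and let $Q$ be the ordinary configuration model with these degrees. Then $\sigma$ is uniform among the $2^{n-o(n)}$ partitions that halve every degree class.

Given $\sigma$, a compatible matching of all half-edges is specified by an assignment of pairs to nodes, a choice of the internal half-edges at each node, and the three matchings. The numbers of choices in the last two steps do not depend on the assignment. So $G$ has the law $Q$ conditioned on the compatibility of $\sigma$. If $Z(G)$ is the number of compatible partitions, it follows that the posterior is uniform on them, and
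$$H(\sigma\mid G)=\mathbb E\ln Z,\qquad \Pr(G)=\frac{Q(G)Z(G)}{\mathbb E_QZ}. \tag{6}$$

With $K=\sum_{i\le N}k_i$ and $L=\sum_{i\le N}l_i$, the same enumeration gives, at fixed $\Sigma$,
$$\mathbb E_QZ=2^n\,e^{nH(k\mid d)+o(n)}\prod_{i\le N}\binom{d_i}{k_i}^{2}\ \frac{((K-1)!!)^2\,L!}{(2K+2L-1)!!}.$$
The empirical entropies converge here because the means are bounded. Stirling's formula and (1) yield
$$\lim_{N\to\infty}\frac1n\ln\mathbb E_QZ=\ln2-\kappa_\Sigma-\frac a2\ln\frac{2a}\Sigma-\frac b2\ln\frac{2b}\Sigma=\ln2-\kappa_\Sigma-\frac{\mu^2}4+o(1). \tag{7}$$

We will compare $Z$ with the number of partitions that merely have the right cut. Let $A$ be the adjacency matrix, with loops counted twice, and $J$ the all-ones matrix. For closed $T\subseteq[0,1]$ put
$$\mathcal E_G(\tau)=\frac{\tau^{\mathsf T}(A-\Sigma J/n)\tau}{n\sqrt\Sigma},\qquad F_G(T)=\frac1n\ln\sum_{\tau:\,R(\sigma,\tau)\in T}e^{n\mu\mathcal E_G(\tau)/2}.$$
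Every compatible $\tau$ has $\mathcal E_G(\tau)=\mu+o(1)$. The quantity $F_G=F_G([0,1])$ does not depend on $\sigma$.

We need two published facts. Let $g_{ij}$ be independent standard normals and $U(\tau)=\mu n^{-1/2}\sum_{i<j}g_{ij}\tau_i\tau_j$. Guerra's bound [13] states that, for all $n$, $t\in\mathbb R$ and $m\in[0,1]$,
$$\frac1n\mathbb E\ln\sum_\tau e^{U(\tau)+t\sum_i\tau_i}\le\mathbb E\ln2\cosh(t+\mu\sqrt m\,g)+\frac{\mu^2}4(1-m)^2. \tag{8}$$
The mutual information formula for the Gaussian model in [5] is equivalent to
$$\lim_{n\to\infty}\frac1n\mathbb E\ln\sum_\tau \exp\Big(U(\tau)+\frac{\mu^2}{n}\sum_{i<j}\tau_i\tau_j\Big)=\Psi(q). \tag{9}$$
The next lemma combines the Gaussian comparison of [5] with the fixed-overlap argument of El Alaoui and Krzakala [14].

**Lemma 1.** *Under (N1), for each closed $T$, whp*
$$F_G(T)\le\max_T\Psi+o(1),\qquad F_G\ge\Psi(q)-o(1).$$
*Moreover, $\mathbb E_Qe^{nF_G}\le e^{n(\ln2+\mu^2/4+o(1))}$.*

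*Proof.* For $\mu=0$ this is a count of sign vectors, so assume $\mu>0$.

Two configuration models whose degree sequences are at $\ell^1$ distance $B$ can be coupled so that they always differ in $O(B)$ edges. Changing the owner of a half-edge alters one edge. Two new half-edges can be inserted into a uniform matching, preserving uniformity, by either joining them or splicing them into a uniformly chosen edge. Both operations also work for bipartite matchings.

Let $G_0$ have independent Poisson edge multiplicities with means $(\Sigma+\Delta\sigma_i\sigma_j)/n$, halved for loops. Given its internal and external degrees, it consists of three uniform matchings. Its empirical degree law in each group tends to $P_0$. By (N1) and the moment bounds, the Wasserstein distance between $P$ and $P_0$ is $o(\sqrt\Sigma)$. After relabelling within groups, we may therefore couple $G$ and $G_0$ so that whp they differ in $o(1)\sqrt\Sigma\,n$ edges. Then $F_G(T)=F_{G_0}(T)+o(1)$.

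The loops of $G_0$ contribute negligibly. Apart from them, $nF_{G_0}(T)$ is a function of the independent variables $x_{ij}=\mu(A_{ij}-\Sigma/n)/\sqrt\Sigma$, $i<j$. Its first three derivatives in each variable are bounded by absolute constants. The variable $x_{ij}$ has mean $\mu^2\sigma_i\sigma_j/n$, variance $(\mu^2+O(\Sigma^{-1/2}))/n$, and third absolute central moment $O(\Sigma^{-1/2}/n)$.

Replace these variables one at a time by Gaussians with the same means and variance $\mu^2/n$. By Taylor's formula, $\mathbb EF_{G_0}(T)$ changes by $O(\Sigma^{-1/2}+n^{-1/2})$. By the Efron–Stein inequality, $\operatorname{Var}F_{G_0}(T)=O(1/n)$. It remains to estimate the Gaussian expectation.

After the substitution $\tau_i\mapsto\sigma_i\tau_i$, the Gaussian exponent is the one in (9), which gives the lower bound. For the upper bound, fix $\sum_i\tau_i=nm$, where $m\ge0$ by symmetry. On this set the exponent equals
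$$U(\tau)+\mu^2m\sum_i\tau_i-n\mu^2m^2/2+O(1).$$
Removing the restriction and applying (8) with $t=\mu^2m$ gives $\Psi(m)$. There are at most $n+1$ values of $m$, so Gaussian concentration bounds the total by $\max_T\Psi+o(1)$.

Finally, let $G_1$ be the Poisson multigraph with means $\Sigma/n$, halved for loops. For each $i<j$,
$$\ln\mathbb Ee^{\pm x_{ij}}=\frac\Sigma n\Big(e^{\pm\mu/\sqrt\Sigma}-1\mp\frac{\mu}{\sqrt\Sigma}\Big)=\frac{\mu^2/2+o(1)}n .$$
This proves the last claim for $G_1$. With probability at least $1/2$, the degrees of $G_1$ are, after relabelling, within $\ell^1$ distance $o(1)\sqrt\Sigma\,n$ of those of $Q$. Conditioning on this event and using the coupling transfers the claim to $Q$. ∎

The lower bound on $Z$ is a version of the planting argument of [15].

**Lemma 2.** *Under (N1), for every $\zeta>0$, whp $Z\ge e^{n(s(\mu)-\kappa_\Sigma-2\zeta)}$.*

*Proof.* By (6), (7), Markov's inequality and Lemma 1,
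$$\Pr\big(Z\le t,\ F_G\ge\Psi(q)-\zeta\big)\le\frac{t\,Q(F_G\ge\Psi(q)-\zeta)}{\mathbb E_QZ}\le t\,e^{n(\kappa_\Sigma-s(\mu)+\zeta+o(1))}.$$
Take $t=e^{n(s(\mu)-\kappa_\Sigma-2\zeta)}$. The event $F_G\ge\Psi(q)-\zeta$ holds whp by Lemma 1. ∎

&nbsp;

*Rewiring a small share of the edges.* For the upper bound we resample a few edges. This barely changes any cut, but it scrambles the exact internal degrees of every partition that is not close to $\pm\sigma$. Let $Z(T)$ count the compatible $\tau$ with $R(\sigma,\tau)\in T$.

**Lemma 3.** *Assume (N1) and (N2). Let $T\subseteq[0,1-\delta]$ be closed, with $\delta>0$, and let $\kappa'$ be a real number smaller than $\liminf\kappa_\Sigma$. Then whp*
$$Z(T)\le\exp\big[n\big(\max_T\Psi-\mu^2/2-\kappa'\big)\big].$$

*Proof.* Choose $\kappa''$ with $\kappa'<\kappa''<\liminf\kappa_\Sigma$. Condition on $\sigma$ and on the pair assigned to each node. Fix a small $\eta>0$, and declare each edge *free* independently with probability $\eta$. Let $\mathcal F$ be the set of edges that are not free. Given $\mathcal F$, the free half-edges form three independent uniform matchings.

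In each group, the empirical laws of the free internal and external degrees converge in probability, with their means, to Poisson laws with means $\eta a$ and $\eta b$. Hence $\mathcal F$ has the following properties whp, with an absolute constant $c_0>0$.

- Each of the three matchings has at least $c_0\eta\Sigma n$ free edges, and their total is at most $\eta\Sigma n$.
- All but $e^{-c_0\eta\Sigma}n$ nodes have at least $\eta\Sigma/2$ free half-edges.
- Any $\delta N/2$ nodes of a group own at least a fraction $\delta/4$ of that group's free internal half-edges, and likewise of its free external half-edges.

The last property holds because the mean absolute deviation of the free degrees is $O(\sqrt{\eta\Sigma})$. For such $\mathcal F$, we claim that every balanced $\tau$ with $R(\sigma,\tau)\le1-\delta$ satisfies
$$\Pr(\tau\text{ is compatible}\mid\mathcal F)\le e^{-\kappa''n}. \tag{10}$$

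*Step 1: a test function.* Fix $w>0$. For each $d$, cut the integers into windows of length $\ell=\lceil w\sqrt\Sigma\rceil$, one of which starts at $\lfloor d/2\rfloor$. Let $W$ be the window containing $k$, and $P_N$ the empirical law of the list. Put
$$\varphi(d,k)=\ell\,P_N(k\mid d,W),$$
with $\varphi=1$ on windows of zero mass. Then $0\le\varphi\le\ell$, and the average of $\varphi$ over each window is one.

Let $k_i^\tau$ be the internal degree of node $i$ under $\tau$. If $\tau$ is compatible, then
$$\frac1n\sum_i\ln\varphi(d_i,k_i^\tau)=\ln\ell-H_{P_N}(k\mid d)+H_{P_N}(W\mid d).$$
By (N2), the conditional law of $(k-d/2)/\sqrt\Sigma$ tends to a normal law of variance $1/4$. Discretizing that law with mesh $w$ gives entropy at least $\frac12\ln(\pi e/2)-\ln w$, by Jensen's inequality. By lower semicontinuity, $\liminf H(W\mid d)$ obeys the same bound. Together with (2), this gives
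$$\frac1n\sum_i\ln\varphi(d_i,k_i^\tau)\ge\kappa_\Sigma-o(1)\qquad\text{for compatible }\tau. \tag{11}$$

On the other hand, every unimodal probability mass function $p$ on the integers satisfies
$$\sum_kp(k)\varphi(d,k)\le\ell\sum_W\max_Wp\le1+2\ell\max p. \tag{12}$$
The second inequality holds because the oscillations of $p$ on the windows sum to at most $2\max p$.

*Step 2: making the nodes independent.* Colour each free half-edge by the value of $\tau$ at its owner. In each group both values of $\tau$ occur on at least $\delta N/2$ nodes. So both colours have frequency at least $\delta/4$ in each of the four classes of free half-edges.

Consider one of the three matchings, with $M$ edges. Let $z_e$ be the colour of the partner of the half-edge $e$. Let $\pi$ be the empirical law of the ordered pair of colours on an edge. Internal edges are counted in both orientations, and external edges are oriented from the first group to the second. Write $I(\pi)$ for the mutual information of this $2\times2$ table.

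The number of matchings that produce a given feasible array $z$ is a product of factorials and double factorials of the cell counts. Stirling's formula gives $\Pr(z)\le n^{O(1)}e^{-MH(\pi)}$.

Let $\mathbb P_\pi$ make the $z_e$ independent, each drawn from $\pi$ conditionally on the colour of $e$. If $z$ has table $\pi$, direct multiplication gives $\mathbb P_\pi(z)=e^{-MH(\pi)+MI(\pi)}$. Therefore
$$\Pr(z)\le n^{O(1)}e^{-MI(\pi)}\,\mathbb P_\pi(z). \tag{13}$$

There are only $n^{O(1)}$ triples of tables. If a conditional probability in one table is below $\delta/8$, some cell differs from the product of its marginals by at least $\delta^2/32$. By Pinsker's inequality and (13), all such triples together have probability at most $n^{O(1)}e^{-c_1\eta\delta^4\Sigma n}$, with $c_1>0$ absolute. For large $\Sigma$ this is negligible compared with $e^{-\kappa''n}$.

Fix any other triple, and use the product of the three laws $\mathbb P_\pi$. The variables $k_i^\tau$ are now independent. Each is a constant plus a sum of independent Bernoulli variables, one for each free half-edge of $i$, with parameters in $[\delta/8,1-\delta/8]$. Its law is unimodal. If $i$ has at least $\eta\Sigma/2$ free half-edges, its largest atom is $O((\delta\eta\Sigma)^{-1/2})$.

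Using (12) at these nodes and $\varphi\le\ell$ at the others, we get
$$\frac1n\ln\mathbb E_\pi\prod_i\varphi(d_i,k_i^\tau)\le\frac{Cw}{\sqrt{\delta\eta}}+e^{-c_0\eta\Sigma}\ln\ell ,$$
where $C$ is absolute. The right side is arbitrarily small when $w$ is small and $\Sigma$ is then large. Markov's inequality with (11), followed by (13) and summation over the triples, proves (10).

*Step 3: the cuts barely move.* Obtain $G'$ by matching the free half-edges afresh. It has the same law as $G$, and the two are independent given $\mathcal F$.

Switching two edges changes $\tau^{\mathsf T}A\tau$ by at most $8$. Azuma's inequality for random matchings [16] therefore bounds the conditional probability of a deviation $t$ from the mean by $2\exp(-t^2/(C\eta\Sigma n))$. A union bound over the $2^n$ partitions gives, whp,
$$\max_\tau|\mathcal E_G(\tau)-\mathcal E_{G'}(\tau)|\le C'\sqrt\eta,$$
with $C'$ absolute. Every partition counted by $Z(T)$ then belongs to
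$$\mathcal S=\{\tau\text{ balanced}:\ R(\sigma,\tau)\in T,\ \mathcal E_{G'}(\tau)\ge\mu-2C'\sqrt\eta\}.$$
By Lemma 1 applied to $G'$, whp
$$|\mathcal S|\le\exp\big[n\big(\max_T\Psi-\mu^2/2+C'\mu\sqrt\eta+o(1)\big)\big].$$
Given $\mathcal F$ and $G'$, the expected number of members of $\mathcal S$ that are compatible with $G$ is at most $|\mathcal S|e^{-\kappa''n}$, by (10). Choose $\eta$ with $C'\mu\sqrt\eta<(\kappa''-\kappa')/2$ and apply Markov's inequality. ∎

*Proof of Theorem 1.* At most $2e^{nh(\delta/2)}$ partitions have overlap above $1-\delta$. Apply Lemma 3 with $T=[0,1-\delta]$ and let $\delta\to0$. With Lemma 2 and $1\le Z\le2^n$, this shows that $n^{-1}\ln Z\to\max\{s(\mu)-\kappa,0\}$ in probability and in mean. Equation (4) follows from (6).

Suppose $\kappa<s(\mu)$, and take $\delta$ with $h(\delta/2)<s(\mu)-\kappa$. Apply Lemma 3 to $T=\{m\le1-\delta:\ |m-q|\ge\delta\}$, on which $\max\Psi<\Psi(q)$. By Lemma 2, whp only an exponentially small fraction of the compatible partitions have overlap in $T$ or above $1-\delta$. Thus $R(\sigma,\tau)\to q$.

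With $\Gamma=\mathbb E[\sigma\sigma^{\mathsf T}\mid G]$, every estimator satisfies
$$\mathbb ER(\sigma,\hat\sigma)^2=\frac{\mathbb E\,\hat\sigma^{\mathsf T}\Gamma\hat\sigma}{n^2}\le\frac{\mathbb E\|\Gamma\|_F}{n}\le\big(\mathbb ER(\sigma,\tau)^2\big)^{1/2}.$$
When $q=0$ the groups are therefore undetectable. This proves (i).

If $\kappa>s(\mu)$, Lemma 3 gives $Z([0,1-\delta])<1$ whp, for every $\delta>0$. This proves (ii).

If $\kappa=s(\mu)$ and $\mu>1$, the same lemma gives $Z([0,q/2])<1$. So the groups are detectable for all $\kappa$ when $\mu>1$. Equation (5) now follows from the value of $s(\mu)$ for $\mu\le1$. ∎

&nbsp;

We now start from a neutral list and permute its external degrees. If at most $\varepsilon N$ entries move, then $P$ is within $\varepsilon$ of $P_0$ in total variation. The conditional laws given $d$ are then within $2\varepsilon$ on average. Hence (N1) and (N2) hold whenever $\varepsilon\to0$. If $\kappa_\Sigma$ does not converge, we apply Theorem 1 along subsequences.

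&nbsp;

*Positively correlated sublists.* Choose $\lfloor\varepsilon N\rfloor$ entries at random, and put their external degrees in the same order as their internal degrees. This is the recipe of [6] for well-defined communities, applied to part of the list.

**Theorem 2.** *If $\varepsilon=c/\ln\Sigma$ with $c>0$ fixed, then $\kappa=c/2$. In particular, the groups are recoverable when $c>2s(\mu)$.*

*Proof.* We have $P=(1-\varepsilon)P_0+\varepsilon P_+$, where $P_+$ is the increasing coupling of the two Poisson laws. Its support is a chain in the coordinatewise order, so $d$ determines $k$ under $P_+$. Conditioning on the component of the mixture gives
$$(1-\varepsilon)H_{P_0}(k\mid d)\le H_P(k\mid d)\le(1-\varepsilon)H_{P_0}(k\mid d)+h(\varepsilon).$$
Apply (2) to both $P$ and $P_0$. This gives $\kappa_\Sigma=\frac\varepsilon2\ln\Sigma+o(1)$. ∎

As $c$ varies, (5) takes every value between $0$ and $\sqrt\Sigma$. For $c>2\ln2$ the groups are recoverable for every $\mu\ge0$, including $\mu=0$.

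&nbsp;

*Negatively correlated sublists.* Now put the external degrees of the chosen entries in the opposite order, which is the recipe of [6] for ill-defined communities.

**Theorem 3.** *If $\varepsilon\to0$, however slowly, then $\kappa=0$. The threshold remains $\sqrt\Sigma$, and the limiting entropy and posterior overlap are those of the neutral model.*

*Proof.* Here $P=(1-\varepsilon)P_0+\varepsilon P_-$, with $P_-$ the decreasing coupling. Rio proved that a sum of i.i.d. standardized variables is at $L^2$ Wasserstein distance $O(1)$ from the normal law of the same variance, with a bound depending only on their fourth moment [17].

Under $P_-$ we may therefore write $k=a+\sqrt a\,g+e_1$ and $l=b-\sqrt b\,g+e_2$, with $e_1$ and $e_2$ bounded in $L^2$. Since $\sqrt a-\sqrt b=O(1)$, the integer variable $d$ has bounded variance, and hence bounded entropy. Thus
$$H_{P_-}(k\mid d)\ge H(k)-H_{P_-}(d)\ge\tfrac12\ln\Sigma-O(1).$$
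Concavity of conditional entropy and (2) give $\kappa_\Sigma\le O(\varepsilon)+o(1)$. ∎

The mutual information $I(k;l)$ may be large in this case. It is spent on the visible degree distribution, which is the term subtracted in (1).

&nbsp;

*Arbitrary permutations of few entries.* No rearrangement improves on the constant achieved by sorting in the same order.

**Theorem 4.** *Let $0<c<2s(\mu)$. For every permutation that moves at most $cN/\ln\Sigma$ external degrees of a neutral list, the posterior overlap tends to $q(\mu)$ and the groups are not recoverable. If $\mu\le1$, they are undetectable.*

*Proof.* Put $\varepsilon=c/\ln\Sigma$, and take a set of $\lfloor\varepsilon N\rfloor$ indices containing those that move. Along a subsequence, $P=\varepsilon P_1+(1-\varepsilon)P_2$, where $P_1$ is the limit law on this set and $P_2$ the limit law on its complement.

We have $P_2\le P_0/(1-\varepsilon)$, so $D(P_2\|P_0)\le-\ln(1-\varepsilon)$. Each marginal of $P_1$ is at most $1/\varepsilon$ times the corresponding Poisson law. In particular, $k$ has variance at most $a/\varepsilon$ under $P_1$. Bounding mutual information by entropy, and entropy in terms of variance, gives
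$$D(P_1\|P_0)\le H_{P_1}(k)+2\ln\frac1\varepsilon\le\frac12\ln\Big[2\pi e\Big(\frac a\varepsilon+\frac1{12}\Big)\Big]+2\ln\frac1\varepsilon .$$
By (1) and convexity,
$$\kappa_\Sigma\le D(P\|P_0)\le\frac\varepsilon2\ln\Sigma+O\Big(\varepsilon\ln\frac1\varepsilon\Big)=\frac c2+o(1).$$
Theorem 1(i) applies. By Fano's inequality, recoverability would force $H(\sigma\mid G)/n\to0$, contrary to (4). ∎

&nbsp;

*Permutations with small displacements.* One may instead allow many entries to change, each by very little. The *displacement* of a permutation $\rho$ is $N^{-1}\sum_i|l_{\rho(i)}-l_i|$. Although the degrees fluctuate on the scale $\sqrt\Sigma$, a displacement below one half suffices for recovery.

**Theorem 5.** *Let*
$$c_*(\mu)=\frac{2s(\mu)}{3\ln3},\qquad\text{so that }c_*(\mu)\le c_*(0)=0.4206\ldots$$
*If $c>c_*(\mu)$, some permutation of a neutral list with displacement at most $c$ makes the groups recoverable. If $c<c_*(\mu)$, none does.*

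*Proof.* We begin with the lower bound. Put $\gamma=\frac32\ln3$. Along a subsequence, the permutation defines a transport of $P_0$ to $P$ that fixes $k$ and has mean displacement at most $c$. Thus (N1) holds. We show that $D(P\|P_0)\le\gamma c+o(1)$.

Fix a site $(k,l)$, and put $f=P(k,l)/P_0(k,l)$. Let $m_j\le P_0(k,l+j)$ be the mass that arrives there from $(k,l+j)$. For an integer $t\ge0$ we have $|j|\ge t-(t-|j|)_+$ and $\sum_j(t-|j|)_+=t^2$. Hence
$$\sum_j|j|m_j\ge P_0(k,l)\,t(f-t)-t\sum_{|j|<t}|P_0(k,l+j)-P_0(k,l)|. \tag{14}$$

Choose $t=0$ for $f\le1$, $t=1$ for $1<f\le3$, $t=2$ for $3<f\le8$, and $t=\lceil\ln f\rceil$ for $f>8$. In all cases
$$f\ln f\le\gamma\,t(f-t).$$
The first case is trivial. The next two follow from convexity by checking the endpoints. In the last, $t/f\le3/8$ and $5\gamma/8>1$.

Let $p_a$ be the Poisson mass function with mean $a$. Since $P(k,l)\le p_b(l)$, we have $f\le1/p_a(k)$, and so $t\le2-\ln p_a(k)$. Shifting $p_b$ by $j$ changes it by $O(|j|\Sigma^{-1/2})$ in $\ell^1$. The last term of (14), summed over all sites, is therefore
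$$O(\Sigma^{-1/2})\,\mathbb E\big(2-\ln p_a(k)\big)^3=O(\Sigma^{-1/2}\ln^3\Sigma).$$
Summing (14) gives $\kappa_\Sigma\le D(P\|P_0)\le\gamma c+o(1)$. If $c<c_*$, then $\gamma c<s(\mu)$. Lemma 2, which needs only (N1), keeps $H(\sigma\mid G)/n$ bounded away from zero. Fano's inequality excludes recovery.

For the construction, choose $\theta\in(s(\mu)/\ln3,\,1)$ with $2\theta/3<c$. Choose $k_*$ with $P_0(k\le k_*)\to\theta$. Whenever $k\le k_*$, round $l$ to the nearest integer congruent to $k$ modulo $3$.

On $\{k\le k_*\}$, the three residues of $k$ have equal mass up to $O(\Sigma^{-1/2})$. Each value of $l$ therefore moves up with probability $P_0(k\le k_*)/3+O(\Sigma^{-1/2})$, and the same holds for moving down. The mean displacement tends to $2\theta/3$, and the distribution function of $l$ changes by $O(\Sigma^{-1/2})$ in $\ell^1$.

A further monotone transport, of mean displacement $O(\Sigma^{-1/2})$, restores the Poisson marginal exactly. Call the resulting joint law $P$. The combined transport is realized by permutations: assign entries in the prescribed proportions and place the remaining $o(N)$ arbitrarily. By uniform integrability, these contribute $o(N)$ to the total displacement.

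The law $P$ is within $o(1)$ in total variation of $fP_0$, where now
$$f=\begin{cases}3\cdot\mathbf 1\{k\equiv l \bmod 3\},&k\le k_*,\\ 1,&k>k_*.\end{cases}$$
Given $d$, the congruence selects every third value of $k$. Weighting by $f$ thus changes the distribution function of the binomial law $P_0(\cdot\mid d)$ by $O(d^{-1/2})$. This gives (N2), and (N1) holds because the displacement is bounded.

Finally, let $f_u=\max\{f,u\}$ with $0<u<1$. The variational formula for relative entropy gives
$$\kappa_\Sigma\ge\mathbb E_P\ln f_u-\mathbb E_P\ln\mathbb E_{P_0}[f_u\mid d]\ge\theta\ln3-u-o(1).$$
Letting $u\to0$, we get $\liminf\kappa_\Sigma\ge\theta\ln3>s(\mu)$. Theorem 1(ii) applies. ∎

&nbsp;

In summary, under (N1) and (N2) the pairing of the degrees supplies $\kappa$ nats of information per node. This information leaves the posterior overlap unchanged until it exhausts the entropy $s(\mu)$, after which almost every node can be classified. At large degree, the smallest number of entries whose permutation achieves this is asymptotic to $2s(\mu)N/\ln\Sigma$. On this scale the paradox of [6] is reversed: the recipe for well-defined communities is optimal, and the recipe for ill-defined ones does nothing.

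These results do not contradict the spectral observations of [6], because our estimator is an exhaustive search for a compatible partition. The proof of Lemma 1 shows that the graphs considered here are within $o(1)\sqrt\Sigma\,n$ edges of an ordinary block model, so a method that benefits from $\kappa$ must be sensitive to changes of that size. We make no claim about polynomial-time algorithms, about the exact overlap at $\kappa=s(\mu)$, or about moderate values of $\Sigma$.

Lastly, the results bear on benchmark graphs. Radicchi pointed out that two benchmarks with different correlations between internal and external degrees are not comparable [6]. Equation (5) shows that matching the limiting correlation, or even the whole rescaled joint law of the degrees, is not enough to match their information-theoretic thresholds. By Theorem 5, a rounding rule that changes each degree by less than one half on average can turn undetectable groups into recoverable ones.
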